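# Ranks Suffice for Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running variables are often scores or indices with arbitrary units, yet regression discontinuity estimators require the mean outcome to be smooth in the recorded units. We assume only that the usual conditions hold after some unknown increasing transformation of each of the $d$ running variables. With $s$ derivatives, the minimax rate for the treatment effect at a boundary point is $\max\{n^{-s/(2s+d)},n^{-1/3}\}$, and it is attained by an estimator that uses only the ranks of the running variables. Hence unknown scales leave the rate unchanged, without even a logarithmic factor, if and only if $s\le d$. With two running variables and two derivatives, our estimator converges at the rate $n^{-1/3}$. Local-polynomial estimators with any nonrandom bandwidths can guarantee at best $n^{-1/4}$, and every linear estimator loses at least a logarithmic factor. Under additional regularity, we also give a rank-based estimator that is asymptotically normal with no bias and with the variance of the local-linear estimator that knows the scales.

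## 1 Introduction

In a multivariate regression discontinuity (RD) design, several running variables jointly determine the treatment. The Colombian scholarship of Londoño-Vélez et al. (2020), for example, requires a high test score and a low wealth index. Such variables order the applicants, but their units are conventions. Any increasing transformation of a score, applied also to its threshold, describes the same program. Conclusions drawn from test scores can be fragile to such transformations (Bond and Lang 2013).

Existing RD estimators take the recorded units as given. The *distance* approach (Keele and Titiunik 2015; Cattaneo et al. 2025b) depends even on the relative size of the units. Sawada et al. (2024) document this sensitivity and propose a multivariate local-linear estimator with one bandwidth for each axis. Cattaneo et al. (2025a) develop uniform inference for multivariate local-polynomial estimators. Separate bandwidths absorb a linear change of units. They do not absorb a nonlinear change, which can destroy the smoothness on which the theory rests.

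One may try to remove the units by replacing each score with its rank. However, the mean outcome as a function of the ranks inherits the roughness of the marginal distributions. Under the usual conditions on the density, it has only one derivative. The question is therefore whether a method can be free of the units and still converge at the optimal rate.

In this study, we show that it can. We assume that in *some* unknown scales the mean outcomes have $s$ derivatives and the density is bounded above and below. Theorem 2.1 gives the minimax rate up to constants for every $s\ge1$ and $d$, and for every degree of smoothness of the marginal densities. It applies at any boundary point of any monotone assignment rule, including corners. For $s=2$ and no smoothness of the density, the worst-case root mean squared errors have the following orders.

| Running variables | Optimal, known scales | Optimal, ranks only | Lower bound for local polynomials in the ranks |
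|---|---|---|---|
| $d=1$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $d=2$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| $d\ge3$ | $n^{-2/(4+d)}$ | $n^{-2/(4+d)}$ | $n^{-1/(2+d)}$ |

The scale thus matters for the rate in a univariate design and not in a multivariate one. The reason is that the distortion of one axis is shared by all values of the other variables, so observations far from the evaluation point reveal it. The leading case $s=d=2$ is exactly critical. There the optimal rate requires a nonlinear estimator, and even the optimized linear weights of Imbens and Wager (2019) cannot attain it in our model. For this case, Theorem 3.1 also provides a normal limit and standard errors.

The most related studies concern composite regression functions. Horowitz and Mammen (2007) and Schmidt-Hieber (2020) obtain rates for integrated squared error, and the latter's formula yields our exponent for that loss, up to logarithms. Those rates give no guarantee on a boundary, which has measure zero. Indeed, Juditsky et al. (2009), who study a univariate function of a multivariate index, show that sup-norm rates for compositions can be polynomially slower than integrated rates. Rank-based regression has long been known to be consistent; see Biau et al. (2012) for a review. Li et al. (2021) study one ordered categorical running variable under local unconfoundedness, which is a different problem. To our knowledge, the pointwise cost of using only ranks has not been determined before.

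Section 2 states the model, the limits of conventional estimators, and the main theorem. Section 3 treats inference, and Section 4 concludes. The appendices prove the theorems.

## 2 Methods

### 2.1 Set up and identification

We observe an i.i.d. sample $(Y_i,D_i,R_i)_{i\le n}$ with $R\in\mathbb R^d$, $D=1\{R\in\mathcal T\}$ and $Y=DY(1)+(1-D)Y(0)$. The Borel set $\mathcal T$ and the evaluation point $c$ satisfy

$$\{r:r_j>c_j\ \forall j\}\subset\mathcal T,\qquad \{r:r_j<c_j\ \forall j\}\cap\mathcal T=\emptyset. \tag{2.1}$$

If raising a score never removes eligibility, then (2.1) holds at every boundary point. This covers separate thresholds, a threshold for a total score, and a univariate design with continuous covariates.

We write $|\cdot|$ for the largest absolute entry of a vector or matrix. For $s>0$, let $H^s(L)$ be the set of functions on the unit cube whose derivatives of order at most $p=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$. Fix $s\ge1$, $a\ge1$ and $L\ge2$.

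**Assumption 2.1.** There are strictly increasing functions $g_j:[0,1]\to\mathbb R$, a random vector $U\in[0,1]^d$ and a point $u^0\in[1/4,3/4]^d$ such that $R_j=g_j(U_j)$, $c_j=g_j(u_j^0)$, and:

- (a) $U$ has a density $f$ with $1/L\le f\le L$ on $[0,1]^d$.
- (b) $E[Y(1)|U]=M_+(U)$ and $E[Y(0)|U]=M_-(U)$ with $M_\pm\in H^s(L)$. The conditional variances $\sigma_\pm^2(U)$ are at most $L$.
- (c) The quantile function $Q_j$ of $U_j$ belongs to $H^a(L)$ for each $j$.

Let $\mathcal P(s,a,L)$ be the set of such laws. The functions $g_j$ are unknown and need not even be continuous. For $a=1$, condition (c) follows from (a) and imposes nothing. For $a>1$, it says that the marginal densities of $U$ have Hölder smoothness $a-1$.

The target is the average effect at the boundary point,

$$\theta(c)=M_+(u^0)-M_-(u^0).$$

Let $F_j$ be the distribution function of $R_j$. Then $U_j=Q_j(F_j(R_j))$ and $u_j^0=Q_j(F_j(c_j))$. Hence $M_+(u^0)$ is the limit of $E[Y\mid 0<F_j(R_j)-F_j(c_j)<t\ \forall j]$ as $t\downarrow0$. The control side is symmetric, so $\theta(c)$ is identified.

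We call an estimator *rank-based* if it uses the running variables and $c$ only through the ordering of $R_{1j},\dots,R_{nj},c_j$ for each $j$. In this section and Appendix A, $n$ is sufficiently large, and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ depend only on $(s,a,d,L)$.

### 2.2 Issues in Conventional Estimators

We use one family of laws for all lower bounds. Let $X=R-c$ be uniform on $[-1/2,1/2]^d$, so the recorded scores are the population ranks up to a shift. Let $M_-=0$ and let the errors be independent $N(0,1)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For $\eta\le1/2$, consider the two scales

$$U_1=\tfrac12+X_1\pm\tau\eta^a\chi(X_1/\eta),\qquad U_j=\tfrac12+X_j\quad(j\ge2). \tag{2.2}$$

For a small constant $\tau>0$, both satisfy conditions (a) and (c), with $u_1^0=\frac12\pm\tau\eta^a$.

An estimator is *linear* if it equals $\sum_iw_iY_i$ with weights that depend only on $R_1,\dots,R_n$.

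**Proposition 2.1.** Let $h_1,\dots,h_d\in(0,1/2]$ be nonrandom and let $C_1\ge1$. Suppose that, under the uniform design and with probability at least $1/2$, the weights of a linear estimator $\tilde\theta$ satisfy

$$\sum_{D_i=1}w_i=1,\qquad |w_i|\le\frac{C_1}{nh_1\cdots h_d}\,1\{|X_{ij}|\le h_j\ \forall j\}.$$

Then $\sup_{\mathcal P(s,a,L)}E(\tilde\theta-\theta(c))^2\gtrsim n^{-2a/(2a+d)}$, with a constant that also depends on $C_1$.

*Proof.* Relabel the axes so that $h_1$ is the largest bandwidth. Put $N=nh_1\cdots h_d$, $t=1/(2^{d+4}C_1)$ and $\eta=th_1$. By Markov's inequality, with probability at least $1/4$ the displayed conditions hold, the window contains at most $2^{d+3}N$ observations, and at most $2^{d+3}tN$ of them have $|X_{i1}|\le\eta$. On this event,

$$\sum_iw_i^2\ge\frac1{2^{d+3}N},\qquad\sum_i|w_i|\,\chi(X_{i1}/\eta)\le\frac12.$$

Take (2.2) with $M_+(u)=u_1$. The conditional biases under the two laws differ by $2\tau\eta^a|1-\sum_{D_i=1}w_i\chi(X_{i1}/\eta)|\ge\tau\eta^a$. One of the two risks is therefore at least of order $h_1^{2a}+1/(nh_1^d)\gtrsim n^{-2a/(2a+d)}$. ∎

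The conditions hold for the usual local-polynomial and distance estimators of any order when $nh_1\cdots h_d\to\infty$. In the critical case, no other choice of weights is optimal either.

**Proposition 2.2.** If $s=d\ge2$, every linear estimator $\tilde\theta$ satisfies $\sup_{\mathcal P(s,1,L)}E(\tilde\theta-\theta(c))^2\gtrsim(\log n/n)^{2/3}$.

*Proof.* Let $r_n^2$ be the supremum and let $A=(\log n/n)^{1/3}$. Let $\ell$ range over the powers of two in $[2A^{1/d},1/2]$, whose number is of order $\log n$. Put $\eta=A/\ell^{d-1}\le\ell/4$. Take (2.2) with

$$M_+(u)=\tau\ell^{d-1}(u_1-\tfrac12)\prod_{j=1}^d\chi\big((u_j-\tfrac12)/\ell\big),$$

which lies in $H^d(L)$ for small $\tau$. As functions of $X$, the two regression functions differ by $2\tau^2m_\ell$, where $m_\ell(x)=A\chi(x_1/\eta)\prod_{j\ge2}\chi(x_j/\ell)$.

The conditional bias $b(g)=\sum_{D_i=1}w_ig(X_i)-g(0)$ is linear in $g$, so $E|b(m_\ell)|\lesssim r_n$. The same bound holds for the average $\bar m$ of the $m_\ell$. For $\ell\le\ell'$ we have $\int m_\ell m_{\ell'}\lesssim A^3(\ell/\ell')^{d-1}$, and so $\int\bar m^2\lesssim A^3/\log n=1/n$. Since $E\sum_iw_i^2\le r_n^2$,

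$$A=\bar m(0)\le E|b(\bar m)|+\Big(E\sum_iw_i^2\Big)^{1/2}\Big(n\int\bar m^2\Big)^{1/2}\lesssim r_n.\qquad∎$$

### 2.3 Our Estimator

We first explain the idea for $s=d=2$ and $a=1$. Suppose that the mean outcome has slope $g$ along the first axis. A distortion of that axis of width $\eta$ moves the mean by $g\eta$. The slope persists over a length of order $g$ along the second axis, so the distortion affects a strip of area $g\eta$. It can be detected once $(g\eta)^3\gtrsim1/n$. Thus every one of about $\log n$ strip shapes can hide an error of order $n^{-1/3}$. A linear estimator must guard against all of them. For a given mean function only boundedly many matter, and the estimator below exploits this.

We describe the estimator of $M_+(u^0)$. For $M_-(u^0)$, reverse the signs of all running variables. If $s>ad$, replace $s$ by $ad$ and $L$ by $dL$, which enlarges the model. Hence we assume $s\le ad$.

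**Ranks.** Let $\hat F_j$ be the empirical distribution function of the first $\lfloor n/2\rfloor$ observations, and let $\rho=1/(8L)$. For each remaining observation put

$$Z_{ij}=\{\hat F_j(R_{ij})-\hat F_j(c_j)\}/\rho.$$

Retain it if $R_{ij}>c_j$ and $Z_{ij}<1$ for all $j$. By (2.1), the retained units are treated. Up to the error in the ranks, their mean outcome is

$$m(z)=M_+(\varphi_1(z_1),\dots,\varphi_d(z_d)),\qquad\varphi_j(t)=Q_j(F_j(c_j)+\rho t),\quad t\in[0,1].$$

The target is $m(0)$.

**Windows.** Let $h\asymp n^{-1/(2s+d)}$ be a power of two. Put $\varepsilon=h^s$, so that $nh^d\varepsilon^2\asymp1$, and put $\gamma=1/(2s+2d)\le1/4$. Define

$$\ell_k=2^kh,\qquad\eta_k=2^{-k(d-1)}h,\qquad0\le k\le\bar k=\log_2(1/h).$$

Let $k^*$ be the first $k$ with $\eta_k^a\le\varepsilon$. It exists because $\eta_{\bar k}=h^d$ and $s\le ad$. A *window* is a product of $[0,\eta_k)$ along one axis and $[0,\ell_l)$ along the others, with $k\le k^*$ and $l\le\bar k$.

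**Pilot fits.** Let $h'\asymp h^{1+\gamma}$ be a power of two with $h'\le h$, and choose $J$ with $2^{-J}\asymp(h')^s$. Cut a window $W$ into cells with side $\min(\eta_k,h')$ along its distinguished axis and $h'$ along the others. For each cell $I$, let $V_I$ be the span of the indicators of its dyadic subrectangles of volume $2^{-J}\mathrm{vol}(I)$. This is a sparse-grid space in the sense of Smolyak (1963). Let $\hat m_W$ be the least-squares fit of $Y_i$ on $V_I$ in each cell, set to zero where it is not unique.

**Block means.** Let $q=2p+2$. For $b=1,\dots,q$, let $A_{\ell,b}$ be the uniform density on $[(b-1)\ell/q,b\ell/q)$. Let $K$ be a bounded function on $[0,1)$ with $\int K=1$ and $\int t^iK(t)dt=0$ for $1\le i\le p(\lceil a\rceil-1)$. Put $K_\eta=K(\cdot/\eta)/\eta$ and $\psi_k=K_{\eta_{k+1}}-K_{\eta_k}$. For an axis $j$, define a vector and a matrix by

$$\mu_l^j(\psi)=\Big(\int\psi(z_j)\prod_{i\ne j}A_{\ell_l,b_i}(z_i)\,m(z)\,dz\Big)_{(b_i)_{i\ne j}},\qquad B_l^j=\big(\mu_l^j(A_{h,1}),\dots,\mu_l^j(A_{h,q})\big).$$

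The estimates $\hat\mu_l^j$ and $\hat B_l^j$ replace $m$ by $\hat m_W$. Along axis $j$, the window has side $\eta_k$ for $\psi_k$, and side $h$ for $K_h$ and $A_{h,b}$. Each $B_0^j$ rearranges the same array $\mathbf A$ of the $q^d$ block means of $m$ on $[0,h)^d$. Likewise, each $\hat B_0^j$ rearranges one array $\hat{\mathbf A}$.

**Extrapolation.** If $\varphi_j$ were known, a vector $\kappa_j\in\mathbb R^q$ would extrapolate block means along axis $j$ to the threshold. We estimate its effect through corrections $\Delta_k$, each learned from thin and long windows. Put $\omega_{kl}=2^{\gamma\min(k,l-k)}$, and let $C_0$ be a sufficiently large constant. For each $j$, compute

$$\hat\Delta_k^j\in\arg\min_{\mathbf 1'\Delta=0,\ |\Delta|\le C_0\eta_k^a/h}\ \max_{k\le l\le\bar k}\ \omega_{kl}\,\big|\hat\mu_l^j(\psi_k)-\hat B_l^j\Delta\big|\qquad(0\le k<k^*), \tag{2.3}$$

$$\hat T_j=\hat\mu_0^j(K_h)+\hat B_0^j\sum_{k<k^*}\hat\Delta_k^j,\qquad\hat\kappa_j\in\arg\min_{|\kappa|\le C_0}\big|\hat T_j-\hat B_0^j\kappa\big|. \tag{2.4}$$

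These are linear programs of fixed dimension. The estimator of $M_+(u^0)$ is

$$\hat{\mathbf A}[\hat\kappa_1,\dots,\hat\kappa_d]=\sum_{b_1,\dots,b_d}\hat{\mathbf A}_{b_1\dots b_d}\,\hat\kappa_{1,b_1}\cdots\hat\kappa_{d,b_d},$$

truncated to $[-L,L]$. Let $\hat\theta$ be the difference between the estimates on the two sides. It is rank-based.

**Theorem 2.1 (Minimax rate with unknown scales).** Let $d\ge1$, $s\ge1$, $a\ge1$ and $L\ge2$, and let (2.1) hold. Put

$$\varepsilon_n=\max\big\{n^{-s/(2s+d)},\ n^{-a/(2a+1)}\big\}.$$

Then

$$\varepsilon_n^2\ \lesssim\ \inf_{\tilde\theta}\sup_{\mathcal P(s,a,L)}E\big(\tilde\theta-\theta(c)\big)^2\ \le\ \sup_{\mathcal P(s,a,L)}E\big(\hat\theta-\theta(c)\big)^2\ \lesssim\ \varepsilon_n^2,$$

where the infimum is over all estimators. The constants do not depend on $\mathcal T$ or $c$.

The proof is in Appendix A. Because the constants are uniform in $c$, the upper bound also holds for mean squared error averaged along any part of the boundary where the assumptions hold. By Chebyshev's inequality, $\hat\theta\pm C\varepsilon_n/\sqrt\alpha$ has coverage at least $1-\alpha$ whichever scales are the right ones.

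The theorem also gives the cost of discarding correct units. Let $\mathcal P_0$ be the subclass with $g_j(u)=c_j+u-u_j^0$. This is the standard model, and its minimax rate is $n^{-s/(2s+d)}$ (Stone 1980).

**Corollary 2.1.** Suppose that treatment depends only on the signs of the $R_j-c_j$. The minimax rate over $\mathcal P_0$ among rank-based estimators is $\varepsilon_n$. It equals the unrestricted rate if and only if $s\le ad$.

*Proof.* Replacing each $g_j$ by the shift changes neither the orderings, nor $(Y_i,D_i)$, nor $\theta(c)$. A rank-based estimator therefore has the same worst-case risk over $\mathcal P_0$ as over $\mathcal P(s,a,L)$. ∎

By Proposition 2.1, a local polynomial in the population ranks needs $a\ge s$ to reach the standard rate. The actual requirement is only $a\ge s/d$.

## 3 Inference with Two Running Variables

We now consider a flat part of the boundary with $d=2$, as in Sawada et al. (2024). If the mean outcome varies with both scores, a simpler estimator is available. We measure each score in units of the outcome and run a local-linear regression on the result. Anchoring scores in an outcome is an idea from Cunha and Heckman (2008). We estimate the anchored scale by the marginal integration of Linton and Nielsen (1995).

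**Assumption 3.1.** The law is a fixed element of $\mathcal P(2,a,L)$ for some unknown $a\in(1,2]$, and:

- (a) In a neighborhood of $u^0$, $D=1\{U_2>u_2^0\}$ almost surely and $M_\pm$ are twice continuously differentiable.
- (b) The functions $f$ and $\sigma_\pm^2$ are continuous and positive at $u^0$, and $E[|Y|^{2+\delta}|U]$ is bounded for some $\delta>0$.
- (c) $\partial_jM_\pm(u^0)\ne0$ for $j=1,2$.

Split the sample into two auxiliary parts of size $n_0=\lfloor n/\log n\rfloor$ and a main part. In this section, $Z_{ij}=\hat F_j(R_{ij})-\hat F_j(c_j)$, with $\hat F_j$ computed from the first part. We describe the treated side; the control side again follows by reversing signs.

Partition the plane into squares of side $n^{-2/5}$ with a vertex at the origin. On each square, let $\hat m$ be the mean outcome of the treated units in the second part, or zero if there are none. With $\eta=n^{-1/3}(\log n)^3$ and $\ell=1/\log n$, put

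$$\hat v_1(x)=\int_0^1(4-6t)\,\frac1\ell\int_0^\ell\hat m(x+\eta t,y)\,dy\,dt.$$

Define $\hat v_2$ by exchanging the arguments of $\hat m$. The anchored scores are $\hat V_{ij}=\hat v_j(Z_{ij})-\hat v_j(0)$.

Among treated units in the main part, regress $Y_i$ on $(1,\hat V_{i1},\hat V_{i2})$ with kernel weights $\prod_j(1-|Z_{ij}|/h_j)_+$. Write the intercept as $\check M_+=\sum_i\hat w_{+,i}Y_i$. Put

$$\check\theta=\check M_+-\check M_-,\qquad\widehat{\mathrm{se}}^2=\sum_\pm\sum_i\hat w_{\pm,i}^2(Y_i-\check M_\pm)^2.$$

**Theorem 3.1 (Asymptotic normality).** Let Assumption 3.1 hold, and let $h_j=b_jn^{-1/6}$ for any constants $b_j>0$. Let $f_j$ be the density of $U_j$ at $u_j^0$, and put $f_Z=f(u^0)/(f_1f_2)$. Then

$$\sqrt{nh_1h_2}\,\big(\check\theta-\theta(c)\big)\ \xrightarrow{d}\ N\Big(0,\ \frac{16}5\cdot\frac{\sigma_+^2(u^0)+\sigma_-^2(u^0)}{f_Z}\Big),\qquad\frac{\check\theta-\theta(c)}{\widehat{\mathrm{se}}}\ \xrightarrow{d}\ N(0,1).$$

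The proof is in Appendix B. The variance is that of the estimator of Sawada et al. (2024), computed from the unobserved $U$ with the triangular product kernel and the matching bandwidths $h_j/f_j$.

Their two bias terms, which involve $\partial_{11}M_\pm$ and $\partial_{22}M_\pm$, are absent. Curvature along an axis is a property of its scale, and anchoring removes it. The usual interval is therefore valid at these bandwidths without the bias correction of Calonico et al. (2014). Like their limit theorem, Theorem 3.1 concerns a fixed law. We do not claim that it holds uniformly.

## 4 Conclusion

Under the usual two-derivative condition, the ranks of two or more running variables support the same rate of convergence as their values in the correct units. In general, the threshold is $s\le ad$. Conventional estimators do not reach this rate, and in the leading case no linear estimator does.

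Several issues remain. First, we identify the rate but not the minimax constant, and the estimator of Section 2 uses $(s,a,L)$. Second, the tuning sequences are chosen for the proofs, and we have not studied finite-sample performance. Third, the model excludes ties and transformations that mix different running variables.

## Appendix A. Proof of Theorem 2.1

Sections A.1–A.4 prove the upper bound for $M_+(u^0)$, with $s\le ad$ and hence $\varepsilon\asymp\varepsilon_n$. Since $1-F_j(c_j)\ge2\rho$, the maps $\varphi_j$ are well defined. They belong to $H^a(L)$ and satisfy

$$(\rho/L)|t-t'|\le|\varphi_j(t)-\varphi_j(t')|\le\rho L|t-t'|. \tag{A.1}$$

By the definition of $k^*$, we have $\eta_k\gtrsim\varepsilon$ for $k\le k^*$. If $k^*\ge1$, then $s>a$, and so $s>1$ and $d\ge2$. Statements about $k<k^*$ are used only in that case.

### A.1 The pilot fits

The first lemma removes the unknown density and the error in the ranks. Its use of a matrix concentration inequality follows Cohen et al. (2013).

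**Lemma A.1.** There is an event $\mathcal E$, determined by $R_1,\dots,R_n$, with $P(\mathcal E^c)\lesssim1/n$ and the following property. On $\mathcal E$ and conditionally on the running variables, for every window $W$ and every function $\Psi$ with $|\Psi|\lesssim1/\mathrm{vol}(W)$, the error $\int_W\Psi(\hat m_W-m)$ has mean $O(\varepsilon h^\gamma)$ and variance $O(1/(n\,\mathrm{vol}(W)))$.

*Proof.* (Step 1: ranks.) The variables $F_j(R_{ij})$ are uniform on $[0,1]$. With probability $1-O(1/n)$, the following hold for all $j$ in the first half of the sample:

- $\sup|\hat F_j-F_j|\lesssim\sqrt{\log n/n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.
- Every interval of length $x$ contains a fraction of the $F_j(R_{ij})$ between $x/2-C\log n/n$ and $2x+C\log n/n$. This follows from Bernstein's inequality and a union bound over endpoints in a grid of mesh $1/n$.

Condition on such a first half. For retained units, the first property gives

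$$E[Y_i|R_i]=m(Z_i)+O(\sqrt{\log n/n})=m(Z_i)+O(\varepsilon h^\gamma), \tag{A.2}$$

because $n^{-1/2}\asymp\varepsilon h^{d/2}$ and $\gamma<1/2$.

Functions in $V_I$ are constant on the rectangles obtained by cutting each side of $I$ into $2^J$ equal parts. Since $\min(\eta_k,h')\ge\eta_kh'/h$, each side of such a rectangle has length

$$x\gtrsim\varepsilon^2h^{\gamma(s+1)}\gtrsim n^{-1}h^{-1/2},$$

which is much larger than $\log n/n$. The values of $F_j(R_j)$ above $F_j(c_j)$ that place $Z_j$ in this side form an interval containing $\lfloor n/2\rfloor\rho x+O(1)$ first-half observations. By the second property, that interval has length of order $x$. By Assumption 2.1(a), the probability that a second-half unit is retained and falls in the rectangle is comparable to its volume.

(Step 2: Gram matrices.) For a function on an interval, let $\Pi_0$ give its mean and let $\Pi_i$, $i\ge1$, give its Haar component at resolution $2^{-i}$. The space $V_I$ is the sum of the ranges of $\Pi_{i_1}\otimes\dots\otimes\Pi_{i_d}$ over $i_1+\dots+i_d\le J$. Its dimension is $N_J\lesssim J^{d-1}2^J$. Let $e$ be its Haar basis, orthonormal for the uniform probability on $I$. At each level the supports tile $I$, so $e(z)'e(z)=N_J$ on $I$. Also,

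$$\frac{n\,\mathrm{vol}(I)}{N_J}\gtrsim\frac{\varepsilon^{-1}h^{\gamma d-1}}{J^{d-1}\varepsilon^{-1}h^{-\gamma s}}=\frac{h^{-1/2}}{J^{d-1}}. \tag{A.3}$$

Let $G_I=\sum_{Z_i\in I}e(Z_i)e(Z_i)'$. By Step 1, $\lambda_{\min}(EG_I)\gtrsim n\,\mathrm{vol}(I)$. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1): if $G$ is a sum of independent positive semidefinite $N\times N$ matrices with eigenvalues at most $b$, and $\lambda=\lambda_{\min}(EG)$, then

$$P(\lambda_{\min}(G)\le\lambda/2)\le N\exp(-\lambda/(8b)).$$

Here $N=b=N_J$. The ratio in (A.3) grows polynomially in $n$, and there are polynomially many cells. This inequality and a binomial tail bound therefore show that, with probability $1-O(1/n)$, every cell has $\lambda_{\min}(G_I)\gtrsim n\,\mathrm{vol}(I)$ and contains $O(n\,\mathrm{vol}(I))$ retained units. Together with Step 1, this defines $\mathcal E$.

(Step 3: approximation.) Expand $M_+$ around the image of the lower corner $z^I$ of $I$. Up to $O((h')^s)$, the function $m$ on $I$ is a bounded linear combination of products $\prod_jy_j(z_j)$, where $y_j$ is a power of $\varphi_j(z_j)-\varphi_j(z_j^I)$. Each $y_j$ is bounded and Lipschitz on a side of length at most $h'$. Hence $|\Pi_0y_j|\le1$ and $|\Pi_iy_j|\lesssim h'2^{-i}$ for $i\ge1$. Dropping the levels with $i_1+\dots+i_d>J$ costs $O(h'J^{d-1}2^{-J})$. Thus some $m_I\in V_I$ satisfies

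$$\sup_I|m-m_I|\lesssim(h')^s\lesssim\varepsilon h^\gamma. \tag{A.4}$$

(Step 4: weights.) Put $\beta=\int_I\Psi e$. Then $\int_I\Psi\hat m_W=\sum_{Z_i\in I}w_iY_i$ with $w_i=\beta'G_I^{-1}e(Z_i)$, and this rule is exact on $V_I$. Bessel's inequality gives $\beta'\beta\lesssim\mathrm{vol}(I)^2/\mathrm{vol}(W)^2$. On $\mathcal E$, therefore,

$$\sum_{Z_i\in I}w_i^2=\beta'G_I^{-1}\beta\lesssim\frac{\mathrm{vol}(I)}{n\,\mathrm{vol}(W)^2},\qquad\sum_{Z_i\in I}|w_i|\lesssim\frac{\mathrm{vol}(I)}{\mathrm{vol}(W)}.$$

Summing the first bound over cells gives the variance. The second, with (A.2) and (A.4), gives the mean. ∎

### A.2 Extrapolation in an unknown scale

**Lemma A.2.** Let $0<\ell\le1$ and $x_j(t)=\{\varphi_j(t)-\varphi_j(0)\}/\ell$. The $q\times(p+1)$ matrix $V_{j,\ell}$ with entries $\int A_{\ell,b}\,x_j^i$, $0\le i\le p$, has a left inverse $V_{j,\ell}^+$ with $|V_{j,\ell}^+|\lesssim1$. Consequently, for a polynomial of degree at most $p$ in any subset of the $x_j$, the coefficients are bounded by a constant times its largest absolute block mean on the cube of side $\ell$.

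*Proof.* By the mean value theorem, the means of a univariate polynomial over blocks $1,3,\dots,2p+1$ are its values at $p+1$ points. By (A.1), these points lie in $[0,\rho L]$ and are at least $\rho/(Lq)$ apart. Lagrange interpolation bounds the coefficients, so the smallest singular value of $V_{j,\ell}$ is bounded below. Tensor products give the multivariate statement. ∎

Take $\ell=h$ and define, for $t\in[0,h]$,

$$\kappa_j(t)=(V_{j,h}^+)'\,(1,x_j(t),\dots,x_j(t)^p)',\qquad\kappa_j=\kappa_j(0).$$

Applied to the block means of a polynomial of degree at most $p$ in $x_j$, the vector $\kappa_j(t)$ returns its value at $t$. In particular, $\mathbf 1'\kappa_j(t)=1$. Also $|\kappa_j(t)|\lesssim1$. A Taylor expansion of $M_+$ at $u^0$ gives

$$\mathbf A[\kappa_1,\dots,\kappa_d]=m(0)+O(\varepsilon). \tag{A.5}$$

We now fix $j$ and drop it from $B_l^j$ and $\mu_l^j$. Write $m(t,y)$, where $t$ is coordinate $j$ and $y$ collects the others. Let $\bar m(y)\in\mathbb R^q$ have entries $\int A_{h,b}(t)m(t,y)dt$. For $v\in\mathbb R^q$, the vector $B_lv$ lists the block means of $v'\bar m$ on $[0,\ell_l)^{d-1}$.

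A Taylor expansion in coordinate $j$ alone gives

$$m(t,y)=\kappa_j(t)'\{\bar m(y)+r(y)\}+O(t^s),\qquad|r(y)|\lesssim\varepsilon, \tag{A.6}$$

for $t\le h$ and all $y$. Here $-r(y)$ is the vector of block means of the Taylor remainder.

Next, $\varphi_j(t)-\varphi_j(0)=\pi(t)+O(t^a)$ for a polynomial $\pi$ of degree at most $\lceil a\rceil-1$ with $\pi(0)=0$. Hence $x_j(t)^i=(\pi(t)/h)^i+O(t^a/h)$ on $[0,h]$. By the moment conditions on $K$,

$$\Big|\int K_\eta(t)\kappa_j(t)dt-\kappa_j\Big|\lesssim\eta^a/h\qquad(\eta\le h). \tag{A.7}$$

Put $\Delta_k=\int\psi_k(t)\kappa_j(t)dt$. Then $\mathbf 1'\Delta_k=0$. We choose $C_0$ so that $|\kappa_j|\le C_0$ and $|\Delta_k|\le C_0\eta_k^a/h$, which makes these vectors feasible in (2.4) and (2.3). Since $\eta_k^a/h\le2^{-k}$ and $\eta_k^s\le\varepsilon2^{-k}$ for $k<k^*$, (A.6) gives

$$\mu_l(\psi_k)=B_l\Delta_k+O(\varepsilon2^{-k})\qquad\text{for all }l. \tag{A.8}$$

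The function $m$ is Lipschitz, so $|B_0v|\lesssim h|v|$ whenever $\mathbf 1'v=0$. We apply this to the vector in (A.7) at $\eta=\eta_{k^*}$, and we apply (A.6) to $K_h$. The sum of the $\Delta_k$ telescopes, and we obtain

$$B_0\kappa_j=\mu_0(K_h)+\sum_{k<k^*}B_0\Delta_k+O(\varepsilon). \tag{A.9}$$

### A.3 Only boundedly many scales matter

Any one term of the sum in (A.9) may be estimable only to within $\varepsilon$, and there can be of order $\log n$ terms. The next lemma shows that their total error is still of order $\varepsilon$. Define the nonrandom sets

$$S_k=\big\{v\in\mathbb R^q:\ \mathbf 1'v=0,\ \ |v|\le2C_0\eta_k^a/h,\ \ \omega_{kl}|B_lv|\le\varepsilon\text{ for }k\le l\le\bar k\big\}.$$

**Lemma A.3.** $\sum_{k<k^*}\max_{v\in S_k}|B_0v|\lesssim\varepsilon$.

*Proof.* (Step 1: behavior near the origin.) For every $0\le k\le\bar k$,

$$\eta_k^a\ell_k^{s-1}\le\varepsilon. \tag{A.10}$$

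Indeed, the logarithm of the left side is affine in $k$. The inequality holds at $k=0$ because $a\ge1$, and at $k=\bar k$ because $s\le ad$.

Let $v\in S_k$ and $b_v=v'\bar m$. Since $\mathbf 1'v=0$, we can write $b_v(y)=G_v((\varphi_i(y_i))_{i\ne j})$, where

$$G_v(u')=\sum_bv_b\int A_{h,b}(t)\int_{u_j^0}^{\varphi_j(t)}\partial_jM_+(u,u')\,du\,dt.$$

This function belongs to $H^{s-1}(Ch|v|)$, and $h|v|\lesssim\eta_k^a$. By Taylor's theorem and (A.10), on $[0,\ell_k)^{d-1}$ the function $b_v$ equals a polynomial in the variables of Lemma A.2, with $\ell=\ell_k$, plus $O(\varepsilon(|y|/\ell_k)^{s-1})$. Because $|B_kv|\le\varepsilon$, that lemma bounds the coefficients by $C\varepsilon$. With $\nu=\min(\gamma,s-1)>0$, we conclude that

$$|b_v(0)|\lesssim\varepsilon,\qquad|b_v(y)-b_v(0)|\lesssim\varepsilon(|y|/\ell_k)^\nu\quad\text{for }|y|<\ell_k. \tag{A.11}$$

(Step 2: means over nested cubes.) Put $\beta(v)=b_v(0)/\varepsilon$. Let $\lambda_l(v)$ be the mean of $b_v/\varepsilon$ over $[0,\ell_l)^{d-1}$, which is linear in $v$. For $v\in S_k$, (A.11) and the definition of $S_k$ give

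$$|\lambda_l(v)-\beta(v)|\lesssim2^{-\nu(k-l)}\quad(l\le k),\qquad|\lambda_l(v)|\le2^{-\nu\min(k,l-k)}\quad(l\ge k). \tag{A.12}$$

Let $\beta_k=\max_{S_k}|\beta(v)|$. By (A.11), $\beta_k\lesssim1$ and $\max_{S_k}|B_0v|\le\varepsilon\beta_k+C\varepsilon2^{-\nu k}$. It remains to show that $\sum_k\beta_k\lesssim1$.

(Step 3: counting.) Fix $t\in(0,1]$ and let $\Gamma=\lceil C'\log(2/t)\rceil$ for a large constant $C'$. Suppose that more than $(2q+1)\Gamma$ indices have $\beta_k>t$. Then we can choose such indices $k_1<\dots<k_q$ with $k_1\ge\Gamma$ and gaps of at least $2\Gamma$. Take $v_i\in S_{k_i}$ with $|\beta(v_i)|>t$, and put $l_i=k_i-\Gamma$. By (A.12),

$$\frac{\lambda_{l_i}(v_{i'})}{\beta(v_{i'})}=1\{i\le i'\}+O(2^{-\nu\Gamma}/t),\qquad1\le i,i'\le q.$$

The triangular matrix of ones is invertible, so for large $C'$ this matrix is invertible too. Then $v_1,\dots,v_q$ are linearly independent. This is impossible, because they lie in the $(q-1)$-dimensional space $\{\mathbf 1'v=0\}$.

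Hence $\#\{k:\beta_k>t\}\lesssim\log(2/t)$ for $t\le1$. Since the $\beta_k$ are bounded,

$$\sum_k\beta_k=\int_0^\infty\#\{k:\beta_k>t\}\,dt\lesssim1.\qquad∎$$

### A.4 The upper bound

Condition on running variables in $\mathcal E$, and let $\|\cdot\|$ denote the conditional root mean square of $|\cdot|$. By Lemma A.1, all the estimated block means have bias $O(\varepsilon h^\gamma)$. The standard deviations of their entries are

- $O(\varepsilon2^{-(l-k)(d-1)/2})$ for $\hat\mu_l(\psi_k)$,
- $O(\varepsilon2^{-l(d-1)/2})$ for $\hat B_l$,
- $O(\varepsilon)$ for $\hat\mu_0(K_h)$.

Suppose first that $k^*\ge1$, and put

$$\xi=\max_l|\hat B_l-B_l|,\qquad\xi_k=\max_{l\ge k}\omega_{kl}|\hat\mu_l(\psi_k)-\hat B_l\Delta_k|.$$

We bound the maximum of the biases directly, and the maximum of the centered terms by their sum. This gives $\|\xi\|\lesssim\varepsilon$. The weights satisfy $\omega_{kl}\le\min\{h^{-\gamma},\,2^{(l-k)/4},\,2^k\}$. Hence (A.8) and $|\Delta_k|\lesssim2^{-k}$ give

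$$\|\xi_k\|\lesssim\varepsilon+\varepsilon\sum_{l\ge k}2^{-(l-k)/4}+\|\xi\|\lesssim\varepsilon.$$

Let $v_k=\hat\Delta_k^j-\Delta_k$. Since $\Delta_k$ is feasible in (2.3), $\omega_{kl}|\hat B_lv_k|\le2\xi_k$ for $l\ge k$. Also $|v_k|\le2C_0\eta_k^a/h\lesssim2^{-k}$, so $\omega_{kl}|B_lv_k|\le2\xi_k+C\xi$. Thus $v_k/\Lambda_k\in S_k$, where $\Lambda_k=1+(2\xi_k+C\xi)/\varepsilon$ satisfies $\|\Lambda_k\|\lesssim1$. Lemma A.3 yields

$$\sum_{k<k^*}\|B_0v_k\|\le\sum_{k<k^*}\|\Lambda_k\|\max_{v\in S_k}|B_0v|\lesssim\varepsilon.$$

If $k^*=0$, this sum is empty. In either case, (A.9) and $\sum_k|\hat\Delta_k^j|\lesssim1$ give $\|\hat T_j-B_0^j\kappa_j\|\lesssim\varepsilon$. Since $\kappa_j$ is feasible in (2.4),

$$\|\hat B_0^j(\hat\kappa_j-\kappa_j)\|\le2\|\hat T_j-\hat B_0^j\kappa_j\|\lesssim\varepsilon.$$

We replace the $\hat\kappa_j$ by the $\kappa_j$ one at a time. All of these vectors are bounded by $C_0$, so

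$$\big|\hat{\mathbf A}[\hat\kappa_1,\dots,\hat\kappa_d]-\mathbf A[\kappa_1,\dots,\kappa_d]\big|\lesssim\sum_j|\hat B_0^j(\hat\kappa_j-\kappa_j)|+|\hat{\mathbf A}-\mathbf A|.$$

With (A.5), the conditional mean squared error on $\mathcal E$ is $O(\varepsilon^2)$. Truncation cannot increase it, and it limits the contribution of $\mathcal E^c$ to $O(1/n)$. The control side is symmetric.

### A.5 The lower bound

If two laws of the sample have bounded Kullback–Leibler divergence and their targets differ by $\delta$, the minimax mean squared error is at least of order $\delta^2$ (Tsybakov 2009, Section 2.2 and Theorem 2.2). In the design of Section 2.2, the divergence is at most $n/2$ times the integrated squared difference of the regression functions.

First take (2.2) with $M_+(u)=u_1$ and $\eta=n^{-1/(2a+1)}$. The divergence is $O(n\eta^{2a+1})=O(1)$, and the targets differ by $2\tau n^{-a/(2a+1)}$.

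Next, with the original value of $s$, take $U=X+\frac12\mathbf 1$ and $h=n^{-1/(2s+d)}$. Compare $M_+=0$ with $M_+(u)=\tau h^s\prod_j\chi((u_j-\frac12)/h)$, which lies in $H^s(L)$ for small $\tau$. The divergence is $O(nh^{2s+d})=O(1)$, and the targets differ by $\tau n^{-s/(2s+d)}$. ∎

## Appendix B. Proof of Theorem 3.1

We work on the treated side, and constants may now depend on the law. Put $h=n^{-1/6}$, $\varphi_j(t)=Q_j(F_j(c_j)+t)$ and $Z_{ij}^\circ=F_j(R_{ij})-F_j(c_j)$. Then $U_{ij}=\varphi_j(Z_{ij}^\circ)$ and $\varphi_j'(0)=1/f_j$. The density of $Z^\circ$ is continuous at zero, where it equals $f_Z$.

(Step 1: the anchored scales.) Define

$$v_1(x)=\frac1\ell\int_0^\ell M_+(\varphi_1(x),\varphi_2(y))\,dy,$$

and define $v_2$ symmetrically. Near zero, these functions have Hölder norms of order $a$ that are bounded in $n$.

Apply Step 1 of Lemma A.1 with sample size $n_0$, followed by a binomial tail bound. With probability tending to one, $\max_i|Z_i-Z_i^\circ|\lesssim n^{-1/2}\log n$, and every square used below contains at least of order $n_0n^{-4/5}$ treated units from the second part.

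Condition on such auxiliary running variables. The kernel $4-6t$ integrates to one and has first moment zero. Uniformly over $|x|\le3h_j$, with $x\ge0$ when $j=2$, the error $\hat v_j(x)-v_j(x)$ therefore has

$$\text{mean }O(\eta^a+n^{-2/5})=o(h^2),\qquad\text{variance }O\big(1/(n_0\eta\ell)\big)=o(h^4). \tag{B.1}$$

(Step 2: the mean function.) Let $\mathcal N$ be the set of treated units in the main part with $|Z_{ij}^\circ|\le2h_j$ for both $j$. It has $O_P(nh^2)$ elements. With probability tending to one, it contains every unit with positive kernel weight. Write $o_2(x)$ for an array whose sum of squares over $\mathcal N$ is $o_P(nh^2x^2)$.

The main part is independent of $\hat v_j$, and $v_j$ is Lipschitz. By (B.1) and Markov's inequality,

$$\hat V_{ij}=v_j(Z_{ij}^\circ)-v_j(0)+o_2(h^2).$$

Put $\tilde u_{ij}=U_{ij}-u_j^0$, $m_j=\partial_jM_+(u^0)$ and $m_{jk}=\partial_{jk}M_+(u^0)$. Since $\ell\to0$ and the second derivatives are continuous, a Taylor expansion under the integral gives

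$$\hat V_{ij}=\bar m_j\tilde u_{ij}+\tfrac12m_{jj}\tilde u_{ij}^2+o_2(h^2), \tag{B.2}$$

where the nonrandom averaged slope $\bar m_j$ tends to $m_j\ne0$. Comparing (B.2) with the second-order expansion of $M_+$, we obtain

$$M_+(U_i)=M_+(u^0)+\sum_j\frac{m_j}{\bar m_j}\hat V_{ij}+m_{12}\tilde u_{i1}\tilde u_{i2}+o_2(h^2). \tag{B.3}$$

(Step 3: the weights.) Put $\zeta_{ij}=Z_{ij}^\circ/h_j$. By (B.2), the rescaled regressor $f_j\hat V_{ij}/(m_jh_j)$ equals $\zeta_{ij}+o_2(1)$. Rescaling does not change the intercept. The kernel weights equal $\prod_j(1-|\zeta_{ij}|)_++o_P(1)$ uniformly. The normalized Gram matrix therefore converges to the nonsingular matrix of ordinary local-linear regression, and

$$nh_1h_2f_Z\,\hat w_{+,i}=K^*(\zeta_i)+o_2(1),\qquad K^*(\zeta)=(1-|\zeta_1|)_+(1-\zeta_2)_+(6-12\zeta_2)\quad(\zeta_2\ge0). \tag{B.4}$$

Direct integration gives $\int(K^*)^2=\frac23\cdot\frac{24}5=\frac{16}5$ and $\int\zeta_1\zeta_2K^*=0$.

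(Step 4: the limit.) Least squares gives $\sum_i\hat w_{+,i}=1$ and $\sum_i\hat w_{+,i}\hat V_{ij}=0$. By (B.3), (B.4), the Cauchy–Schwarz inequality and the law of large numbers,

$$\sum_i\hat w_{+,i}M_+(U_i)-M_+(u^0)=\frac{m_{12}h_1h_2}{f_1f_2}\int\zeta_1\zeta_2K^*+o_P(h^2)=o_P(h^2).$$

Given the auxiliary parts and all running variables, the errors $e_i=Y_i-M_+(U_i)$ are independent and centered with bounded variances. Hence (B.4) gives

$$\check M_+-M_+(u^0)=\frac1{nh_1h_2f_Z}\sum_{i\in\mathcal N}K^*(\zeta_i)e_i+o_P(n^{-1/3}).$$

The control side has the same expansion on disjoint observations. The main part has size $n(1+o(1))$, so Lyapunov's theorem gives the first limit.

Finally, $Y_i-\check M_+=e_i+o_P(1)$ uniformly on $\mathcal N$. The conditional Markov inequality shows that the remainder in (B.4), multiplied by $e_i$, is still $o_2(1)$. The law of large numbers under Assumption 3.1(b) then gives

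$$nh_1h_2\sum_i\hat w_{+,i}^2(Y_i-\check M_+)^2\ \xrightarrow{p}\ \frac{16}5\cdot\frac{\sigma_+^2(u^0)}{f_Z}.$$

The control side is symmetric, and the second limit follows. ∎
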